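# A Short Proof that GAVLearn Is an Optimal Occam Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAV schema mappings describe how a target database is populated from a source database. The algorithm GAVLearn of ten Cate, Kolaitis, Qian, and Tan reconstructs such a mapping from data examples and a black-box implementation. Their main theorem says that it returns a mapping that fits the examples and is no larger than the hidden one. We give a short, self-contained proof of this theorem, for the same algorithm and for every choice that it may make. The original proof tracks the relationship between the hypothesis and the hidden mapping through the run, and derives termination from a potential function. Ours compares the two mappings only once and needs no potential function. A second application of the same comparison recovers the original bounds on iterations and oracle calls.

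**KEYWORDS** GAV schema mappings, active learning, Occam algorithms, homomorphisms

## 1 INTRODUCTION

Moving data between differently structured databases requires a specification of how their schemas are related. Among the simplest such specifications are GAV (Global-As-View) mappings, whose constraints each derive one target fact from a conjunction of source facts. Sometimes the specification is unavailable, although a program implementing it can still be run. One would then like to recover a mapping from the behavior of the program.

Ten Cate, Kolaitis, Qian, and Tan [7] designed GAVLearn for this task. It receives a finite set $E$ of input-output examples of a hidden *goal mapping* $\mathcal G$, and it may run $\mathcal G$ on further inputs. Their main result [7, Theorem 13] is that GAVLearn is an optimal Occam algorithm: it halts with a mapping that fits $E$ and has size at most that of $\mathcal G$. Their PAC learning guarantee follows from this result by the theorem of Blumer et al. [4].

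Our aim is to give a simpler proof. We view the hypothesis as a list, in which each round either generalizes an entry or appends a new one. Since entries only become more general, no target fact of an example has to be treated twice, so the algorithm halts. Only then do we choose, for each entry, a goal constraint that maps onto it. If two entries received the same goal constraint, the later one would never have been appended. This gives the size bound.

Section 2 fixes the notation and reviews earlier proofs. Section 3 contains the proof, including all the elementary facts that it uses.

## 2 PRELIMINARIES AND EARLIER WORK

**Instances and Rules.** Fix disjoint source and target schemas $\mathbf S$ and $\mathbf T$. An *instance* is a finite set of facts $R(a_1,\dots,a_r)$ over one of them. A *rule* is a pair $C=(I,f)$ of a source instance $I$, the *body*, and a target fact $f$, the *head*. For a function $h$ on the values occurring in $C$, put $h(C)=(h(I),h(f))$. We call $h$ a *homomorphism* from $C$ to $C'=(I',f')$ if $h(I)\subseteq I'$ and $h(f)=f'$. If one exists, we say that $C$ *maps to* $C'$ and write $C\to C'$. This relation is reflexive and transitive.

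**Schema Mappings.** A *GAV constraint* is a rule in which every value of the head occurs in the body. We read its values as variables, and the rule as the universally quantified implication $\bigwedge I\Rightarrow f$. A *GAV mapping* is a finite set $\mathcal M$ of GAV constraints, and GAV($\mathbf S,\mathbf T$) is the class of all of them. We write $\models$ for logical implication, and $\mathcal M\to C$ if some member of $\mathcal M$ maps to $C$.

**Universal Examples.** For a source instance $I$, let

$$\mathcal M(I)=\{f : \mathcal M\to(I,f)\}.$$

By the definition of satisfaction, a pair $(I,J)$ satisfies $\mathcal M$ exactly when $\mathcal M(I)\subseteq J$. Thus $\mathcal M(I)$ is the least solution for $I$. It is the *canonical universal solution* [9], written $\mathsf{can\text{-}sol}_{\mathcal M}(I)$ in [7]. As in [7], a *universal example* for $\mathcal M$ is a pair $(I,\mathcal M(I))$, and $\mathcal M$ *fits* a set $E$ if all members of $E$ are universal examples for $\mathcal M$. A *labeling oracle* for $\mathcal G$ answers a query $I$ with $\mathcal G(I)$.

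**Size and Occam Algorithms.** An *optimal Occam algorithm* takes finitely many examples of a goal $\mathcal G$ and returns a fitting hypothesis of size at most $\mathit{size}(\mathcal G)$. We obtain the size bound in the following structural form.

**Definition 1.** *A GAV mapping $\mathcal H$ is a* contraction *of a GAV mapping $\mathcal M$ if $\mathcal H=\{h_1(D_1),\dots,h_k(D_k)\}$ for distinct $D_1,\dots,D_k\in\mathcal M$ and some functions $h_1,\dots,h_k$.*

In other words, $\mathcal H$ arises from $\mathcal M$ by deleting constraints, identifying variables, and renaming. These operations do not increase size, whether one counts constraints, variables, atoms, or symbols. The same holds for the number of bits needed to write a mapping, since each variable of $h_j(D_j)$ can be given the shortest name among its preimages. This is the only property of size that we use, and the proof in [7, Claim 16] uses it too.

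### 2.1 Earlier Work on Learning GAV Mappings

Ten Cate, Dalmau, and Kolaitis [5] proved that GAV mappings are efficiently learnable in Angluin's exact model [1]. GAVLearn inherits two operations from their algorithm: taking direct products and deleting unnecessary atoms.

The analysis of GAVLearn in [7] has four steps, Claims 14–17 of that paper. They show that the hypothesis is sound, that each goal constraint maps to at most one hypothesis constraint, that the output is small, and that a bounded potential function increases in every round. Most of the work lies in the second and fourth steps.

Later, ten Cate, Funk, Jung, and Lutz [6] gave a polynomial-time Occam algorithm with membership queries for conjunctive queries. They sketched an extension to unions of conjunctive queries, and hence to GAV mappings [6, Theorem 6.5]. Their algorithm differs from GAVLearn in that it goes through the positive examples in order and avoids evaluating its hypothesis. Our termination argument shares with it the idea that a positive example needs attention only once.

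## 3 THE GAVLEARN ALGORITHM

We begin with two standard lemmas, versions of which appear in [5, 7]. We then state the algorithm and prove the theorem. The goal mapping $\mathcal G$ is fixed throughout.

**Description and Properties of GAVLearn.** The first lemma goes back to Chandra and Merlin [8].

**Lemma 2.** *For a GAV mapping $\mathcal M$ and a GAV constraint $C=(I,f)$, we have $\mathcal M\models C$ if and only if $\mathcal M\to C$.*

*Proof.* If $\mathcal M\models C$, then $(I,\mathcal M(I))$ satisfies $C$. The identity assignment gives $f\in\mathcal M(I)$, that is, $\mathcal M\to C$. Conversely, if $\mathcal M\to C$, then transitivity gives $\{C\}(K)\subseteq\mathcal M(K)$ for every source instance $K$, so $\mathcal M\models C$. □

A rule $C=(I,f)$ is *sound* if $\mathcal G\to C$, or equivalently $f\in\mathcal G(I)$. One labeling query decides this. Every rule to which a sound rule maps is again sound. The head values of a sound rule occur in its body, so by Lemma 2 the sound rules are exactly the GAV constraints implied by $\mathcal G$.

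A sound rule is *critical* ("critically sound" in [7]) if deleting any one fact from its body makes it unsound. Deleting several facts then makes it unsound as well.

The *product* of two facts $R(a_1,\dots,a_r)$ and $R(b_1,\dots,b_r)$ is $R(\langle a_1,b_1\rangle,\dots,\langle a_r,b_r\rangle)$. The product $C\times C'$ of two rules is defined when their heads have the same relation symbol. Its head is the product of the heads. Its body consists of all products of a body fact of $C$ and a body fact of $C'$ with the same symbol. An undefined product counts as unsound.

**Lemma 3.**

1. *If $C\times C'$ is defined, it maps to $C$ and to $C'$. If some sound rule maps to both $C$ and $C'$, then $C\times C'$ is defined and sound.*
2. *From a sound rule $C=(I,f)$, one can compute with $|I|$ labeling queries a critical rule $\mathit{Crit}(C)=(I',f)$ with $I'\subseteq I$. In particular, $\mathit{Crit}(C)\to C$.*

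*Proof.* (1) The two projections are homomorphisms. If $h$ and $h'$ are homomorphisms from $D$ to $C$ and $C'$, then the three heads have the same symbol, and $x\mapsto\langle h(x),h'(x)\rangle$ is a homomorphism from $D$ to $C\times C'$.

(2) Visit each fact of $I$ once, and delete it if the rule stays sound. A fact that cannot be deleted when visited cannot be deleted from a smaller body either. □

Figure 1 shows GAVLearn. All its choices are arbitrary, including the order of deletions in $\mathit{Crit}$. We store the hypothesis as a list so that we can refer to positions; the algorithm never consults the order. A *round* is one execution of Lines 3–6, and $e$ is its *counterexample*.

```
Input:  a labeling oracle for G; a finite set E of universal examples for G

1  H := the empty list
2  while J ≠ H(I) for some (I,J) in E do
3      pick such an (I,J) and a fact f in J \ H(I);  e := (I,f)
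4      if e × C is sound for some entry C of H
5          then pick such a C and overwrite it with Crit(e × C)
6          else append Crit(e) to H
7  return H
```

**Figure 1: GAVLearn.** Lines 5 and 6 are Lines 11 and 13 of [7, Figure 1].

Every round can be carried out. Indeed, the existing entries are outputs of $\mathit{Crit}$, so they are critical and, in particular, sound. Hence $\mathcal H(I)\subseteq\mathcal G(I)=J$, so $f$ exists and $e$ is sound.

By Lemma 3, the rule written in a round maps to $e$ and to the entry that it overwrites, if any. It is never a duplicate, because no existing entry maps to $e$. Transitivity now gives the one fact about runs that we need:

> $(\ast)$ *An entry maps to every rule that has occupied its position so far, and to the counterexample of every round that has written to that position.*

**Example 4.** Let $\mathcal G$ consist of $D_1: R(x,y)\Rightarrow T(x)$ and $D_2: R(x,y)\Rightarrow T(y)$. Let $E$ consist of the universal examples with source instances $\{R(a,a)\}$ and $\{R(b,c)\}$. In one possible run, the first round picks $T(a)$ and appends $R(x,x)\Rightarrow T(x)$. The second picks $T(c)$ and overwrites this entry with a copy of $D_2$. The third picks $T(b)$ and appends a copy of $D_1$.

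After the first round, both goal constraints map onto the only entry, and assigning $D_1$ to its position would turn out to be wrong. This is why the next lemma makes the assignment in hindsight. □

**Lemma 5.** *Let $\mathcal H$ be the hypothesis after any number of rounds. Then $\mathcal H$ is a contraction of every GAV mapping $\mathcal M$ with $\mathcal G\models\mathcal M\models\mathcal H$.*

*Proof.* Let $\mathcal H=(C_1,\dots,C_k)$. For each $j$, Lemma 2 gives a constraint $D_j\in\mathcal M$ and a homomorphism $h_j$ from $D_j$ to $C_j$. Since $D_j$ is sound, so is $h_j(D_j)$. Since $C_j$ is critical, $h_j(D_j)=C_j$.

It remains to show that the $D_j$ are distinct. Suppose that $D_i=D_j=D$ with $i<j$. Consider the round that appended position $j$. Let $e$ be its counterexample, and let $C$ be the entry in position $i$ at that time. By $(\ast)$,

$$D\to C_j\to e\qquad\text{and}\qquad D\to C_i\to C.$$

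So $e\times C$ is sound by Lemma 3(1), and that round would have overwritten an entry instead of appending one. This is a contradiction. □

**Theorem 6** ([7, Theorem 13]). *GAVLearn is an optimal Occam algorithm for GAV($\mathbf S,\mathbf T$). That is, on a labeling oracle for $\mathcal G$ and a finite set $E$ of universal examples for $\mathcal G$, every run halts with a GAV mapping $\mathcal H$ that fits $E$ and satisfies $\mathit{size}(\mathcal H)\le\mathit{size}(\mathcal G)$.*

*Proof.* After a round with counterexample $(I,f)$, we have $f\in\mathcal H(I)$ forever, by $(\ast)$. So no counterexample is picked twice. As $E$ supplies only finitely many, the run halts. The output fits $E$ by Line 2. Its entries are sound, so Lemma 5 applies with $\mathcal M=\mathcal G$ and shows that it is a contraction of $\mathcal G$. □

**Additional Properties of GAVLearn.** The analysis in [7] also bounds the number of rounds independently of $E$. This bound follows from Lemma 5 if we take $\mathcal M$ to be the *next hypothesis*.

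Let $v(\mathcal M)$ be the sum, over the constraints of $\mathcal M$, of their numbers of variables. Let $k_{\mathcal G}$ and $k_E$ be the largest numbers of facts in a body of $\mathcal G$ and in a source instance of $E$, respectively. For this count we take relation symbols to have positive arity, so that every constraint has a variable and a nonempty body.

**Corollary 7** ([7, Claim 17 and the proof of Theorem 20]). *GAVLearn performs at most $v(\mathcal G)$ rounds and asks at most $v(\mathcal G)\,(|\mathcal G|+k_{\mathcal G}k_E)$ labeling queries.*

*Proof.* Suppose that a round with counterexample $(I,f)$ turns $\mathcal H$ into $\mathcal H'$. By soundness, $(\ast)$, and Lemma 2, we have $\mathcal G\models\mathcal H'\models\mathcal H$. By Lemma 5, $\mathcal H$ is a contraction of $\mathcal H'$, and $\mathcal H'$ is a contraction of $\mathcal G$. The first contraction is not a mere renaming, because $f\in\mathcal H'(I)\setminus\mathcal H(I)$. Hence $v(\mathcal H)<v(\mathcal H')\le v(\mathcal G)$, which bounds the number of rounds.

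A contraction of $\mathcal G$ has at most $|\mathcal G|$ constraints, each with at most $k_{\mathcal G}$ body facts. So a round asks at most $|\mathcal G|$ queries in Line 4 and at most $k_{\mathcal G}k_E$ in $\mathit{Crit}$. □

Lemma 5 also applies to every $\mathcal M$ that is logically equivalent to $\mathcal H$. Thus no hypothesis of GAVLearn has a smaller equivalent GAV mapping. This agrees with the remark in [7] that the output is in the normal form of Gottlob, Pichler, and Savenkov [10].

**Comparison with Other Proofs.** Two ingredients of Lemma 5 come from the earlier analyses [5, 7]: a homomorphism from a sound rule to a critical one is onto, and a sound rule that maps to two rules makes their product sound. What we dispense with are the two long steps of [7].

- Claim 15 of [7] follows, for each goal constraint, the set of hypothesis constraints to which it maps. Its induction distinguishes cases and has to identify which entry the algorithm overwrites. Lemma 5 inspects a single appending round, and the choices made in overwriting rounds never enter.
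- Claim 17 of [7] defines a potential function from these sets. It proves that the potential increases by a second case analysis and a further surjectivity argument, and then bounds it separately. Theorem 6 needs none of this, and Corollary 7 recovers the same bound by reusing Lemma 5.

The sketch in [6] concerns a different algorithm, to which our argument applies as well in the following form. The proof of Lemma 5 uses nothing about counterexamples except their soundness. So one may execute Lines 4–6 once for every $e=(I,f)$ with $(I,J)\in E$ and $f\in J$, without ever evaluating $\mathcal H$. The result fits $E$ by soundness and $(\ast)$, and it is a contraction of $\mathcal G$ by Lemma 5.

## 4 OTHER RELATED WORK

The strategy of refining a stored example when possible, and appending a new one otherwise, goes back to the algorithm of Angluin, Frazier, and Pitt [2] for propositional Horn formulas. So does the idea of charging distinct stored examples to distinct goal clauses. Arias and Balcázar [3] simplified the analysis of that algorithm and showed that it outputs a canonical basis of minimum implicational size.

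First-order versions were developed by Reddy and Tadepalli [13] for non-recursive Horn definitions and by Khardon [11] for function-free Horn expressions. The product of rules corresponds to Plotkin's least general generalization [12]. Looking back at the moment when a position was opened is a familiar device from the analysis of first-fit packing and greedy coloring.

## 5 CONCLUDING REMARKS

The Occam property of GAVLearn rests on three features of the algorithm: entries are critical, they only become more general, and one is appended only when no existing entry can absorb the counterexample. Together they make the hypothesis a contraction of every sound mapping that implies it. Taking that mapping to be the goal bounds the size, and taking it to be the next hypothesis bounds the number of rounds.

The argument depends on Lemma 2, by which a consequence of a GAV mapping already follows from one of its constraints. This fails for recursive rules, so an extension to mappings with target constraints would need a further idea.

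## REFERENCES

[1] D. Angluin. 1988. Queries and Concept Learning. *Machine Learning* 2, 319–342.

[2] D. Angluin, M. Frazier, and L. Pitt. 1992. Learning Conjunctions of Horn Clauses. *Machine Learning* 9, 147–164.

[3] M. Arias and J. L. Balcázar. 2011. Construction and Learnability of Canonical Horn Formulas. *Machine Learning*. doi:10.1007/s10994-011-5248-5.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1987. Occam's Razor. *Inf. Process. Lett.* 24, 377–380.

[5] B. ten Cate, V. Dalmau, and P. G. Kolaitis. 2013. Learning Schema Mappings. *ACM Trans. Database Syst.* 38, 28:1–28:31.

[6] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. 2024. On the Non-Efficient PAC Learnability of Conjunctive Queries. *Inf. Process. Lett.* 183, 106431. arXiv:2208.10255.

[7] B. ten Cate, P. G. Kolaitis, K. Qian, and W.-C. Tan. 2018. Active Learning of GAV Schema Mappings. In *PODS*. 355–368.

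[8] A. K. Chandra and P. M. Merlin. 1977. Optimal Implementation of Conjunctive Queries in Relational Data Bases. In *STOC*. 77–90.

[9] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa. 2005. Data Exchange: Semantics and Query Answering. *Theor. Comput. Sci.* 336, 89–124.

[10] G. Gottlob, R. Pichler, and V. Savenkov. 2009. Normalization and Optimization of Schema Mappings. *PVLDB* 2, 1102–1113.

[11] R. Khardon. 1999. Learning Function-Free Horn Expressions. *Machine Learning* 37, 241–275.

[12] G. D. Plotkin. 1970. A Note on Inductive Generalization. *Machine Intelligence* 5, 153–163.

[13] C. Reddy and P. Tadepalli. 1999. Learning Horn Definitions: Theory and an Application to Planning. *New Generation Computing* 17, 77–98.
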